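# Short Proofs of Consistency and Convergence Rates for the Quasi Least Squares Estimator on Equidistributed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give short proofs of the main results of Rafajłowicz and Schwabe on the quasi least squares regression estimator. Their consistency theorem assumes an integration error bound which is uniform over the basis. We read it off from one identity, which condenses the original argument. Their optimality theorem concerns designs generated by real algebraic numbers which, together with 1, are linearly independent over the rationals. We prove it by treating the bias of all coefficients as a single integration error. The integrated mean squared error is $O(n^{-2\mu/(2\mu+d)})$ on Hölder balls of any order $\mu>0$, if the number of terms is of the order $n^{d/(2\mu+d)}$. This holds for Legendre polynomials when $d=1$, and for the trigonometric system and periodic responses in every dimension $d$. The proof also closes a gap: for these bases and designs the hypothesis of the consistency theorem is met only by the zero response.

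## 1 Introduction

The purpose of this paper is to simplify the analysis of the *quasi least squares estimator* given by Rafajłowicz and Schwabe [8]. Their main result has a general and a concrete part. The general part (Theorem 1 and Corollaries 1 and 2 of [8]) gives consistency and a convergence rate under a condition (EQ) on the integration error of the design. The concrete part (Corollaries 3 and 4 of [8]) asserts that designs generated by algebraic numbers attain the optimal rate, for univariate Legendre expansions and for trigonometric expansions of periodic functions. We prove both parts without using any statement of [8].

The original proof of the general part is already short. Ours is shorter, but it also rests on Parseval's identity, and we claim no new idea for it.

The substantial change concerns the concrete part. In [8] the bias is bounded coefficient by coefficient. This calls for an integration error bound for Hölder functions, Zaremba's estimate of Fourier coefficients and an $O(1/n)$ cubature theorem for functions with mixed derivatives. It also needs constants which do not depend on the coefficient, and we show that such constants do not exist. We bound all coefficients at once and dispense with these three tools. What is left is a geometric series in the trigonometric case and two identities for Legendre polynomials in the other. We retain Jackson's theorem and the Diophantine property of algebraic numbers, with its standard consequence for the discrepancy. These also underlie [8] (for the cubature theorem see [6], Section 5).

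Rafajłowicz and Schwabe continued their work in [9], on additive regression, and in [10], on Halton and Hammersley points. For these two papers we rely on the abstracts, so our comparisons refer to [8] only. Legendre series estimators for irregular fixed designs were studied by Popiński [7], and ordinary least squares on low discrepancy points by Migliorati and Nobile [5].

The work closest to our method deals with noise-free data under the name *hyperinterpolation*. Splitting off a best uniform approximation is the device of Sloan [12]. It was carried over to inexact quadrature by An and Wu [2] and to the unit cube by An, Cai and Goda [1]. These two papers assume that squares of polynomials are integrated with a relative error $\eta<1$, and the general bound of [2] contains a term of the order $\sqrt\eta$. We need a bound which is linear in $\eta$, and in the Legendre case we do without that assumption. A related duality argument on the sphere is due to Wu [16].

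## 2 Statement of the problem

Let $X=[0,1]^d$. A continuous function $f$ is observed at deterministic points $x_i\in X$,

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,$$

with uncorrelated errors of mean zero and variance $\sigma^2$. We write $\|\cdot\|_r$ for the norm of $L_r(X)$ and put

$$Q_nh=\frac1n\sum_{i=1}^n h(x_i),\qquad \Lambda_nh=Q_nh-\int_X h(x)\,dx .$$

The design is *equidistributed* if $\Lambda_nh\to0$ for every $h\in C(X)$. An estimator $f_n$ is judged by $IMSE(f_n,f)=E\|f_n-f\|_2^2$.

Let $\mu=s+\alpha$ with an integer $s\ge0$ and $0<\alpha\le1$. The Hölder ball $W^\mu(L)$ consists of the functions on $X$ whose partial derivatives of orders $0,\ldots,s$ are continuous and bounded by $L$, those of order $s$ being Hölder continuous with exponent $\alpha$ and constant $L$. The ball $\widetilde W^\mu(L)$ is defined likewise for functions on $R^d$ with period one in each variable. Every function of the class $W^\mu(X)$ of [8] lies in some $W^\mu(L)$, and every function of the periodic class $H^\mu$ of [8] lies in some $\widetilde W^\mu(L)$. Uniformity in $f$ always refers to a ball.

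As in [8], the rate

$$r_n=n^{-2\mu/(2\mu+d)}$$

is called optimal on account of Stone's lower bound [13]. Only upper bounds are at issue here.

Section 3 contains the consistency theorem. In Section 4 the rate is reduced to three inequalities which do not involve $f$, and in Section 5 these are checked for algebraic generators. Section 6 is not needed for these proofs. It explains why Section 5 cannot be deduced from Section 3.

## 3 The estimator and its consistency

Let $v_1,v_2,\ldots$ be real functions on $X$ which form a complete orthonormal sequence in $L_2(X)$. Put $a_k=\int_Xfv_k\,dx$ and $R(N,f)=\sum_{k>N}a_k^2$. The quasi least squares estimator with $N=N(n)$ terms is

$$\hat f_n=\sum_{k=1}^N\hat a_{kn}v_k,\qquad \hat a_{kn}=\frac1n\sum_{i=1}^ny_iv_k(x_i).$$

The condition imposed in [8] on a set $H\subset C(X)$ is the following.

**(EQ)** There are $c,\delta>0$ such that $|\Lambda_nh|\le c\,n^{-1/2-\delta}$ for all $h\in H$ and all $n$.

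**Theorem 1** *Let (EQ) hold for a set $H$ which contains $f$ and all the functions $fv_k$ and $v_k^2$. Then*

$$IMSE(\hat f_n,f)\le\big(\sigma^2(1+c)+c^2\big)\frac Nn+R(N,f).\tag{1}$$

*In particular, $IMSE(\hat f_n,f)\to0$ if $N(n)\to\infty$ and $N(n)/n\to0$.*

**Proof.** Since $\hat a_{kn}-a_k=n^{-1}\sum_i\epsilon_iv_k(x_i)+\Lambda_n(fv_k)$, Parseval's identity gives

$$IMSE(\hat f_n,f)=\sum_{k=1}^N\Big[\frac{\sigma^2}{n}Q_n(v_k^2)+\big(\Lambda_n(fv_k)\big)^2\Big]+R(N,f).\tag{2}$$

By (EQ) each bracket is at most $(\sigma^2(1+c)+c^2)/n$, and $R(N,f)$ is the tail of a convergent series. •

**Remark 1** *Identity (2) holds for every design. The rest of the proof uses (EQ) only for $k\le N(n)$, and $\delta=0$ would suffice.*

Both $N/n$ and $N^{-2\mu/d}$ are $O(r_n)$ under the growth condition

$$\gamma_1n^{d/(2\mu+d)}\le N(n)\le\gamma_2n^{d/(2\mu+d)},\qquad0<\gamma_1\le\gamma_2.\tag{3}$$

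Thus (1) also yields the rate asserted in Corollaries 1 and 2 of [8]:

**Corollary 1** *Suppose, in addition to the hypothesis of Theorem 1, that $R(N,f)\le c'N^{-2\mu/d}$ for all $N$ and that (3) holds. Then $IMSE(\hat f_n,f)=O(r_n)$, uniformly over all $f$ with the same constants $c$ and $c'$.*

## 4 Asymptotic optimality – a general bound

From now on the $v_k$ are continuous. Let $\Gamma_N$ be the span of $v_1,\ldots,v_N$, and put

$$K_N=\sum_{k=1}^Nv_k^2,\qquad d_N(f)=\min_{g\in\Gamma_N}\|f-g\|_\infty .$$

For given $n$, $N$ and $\eta\ge0$ we replace (EQ) by a condition on the quadrature formula $Q_n$ in which $f$ does not appear.

**(QF)** For all $g,p\in\Gamma_N$ with $\|p\|_2=1$,

$$Q_nK_N\le(1+\eta)N,\qquad Q_n|p|\le1+\eta,\qquad|\Lambda_n(gp)|\le\eta\|g\|_\infty .$$

**Theorem 2** *If (QF) holds, then for every $f\in C(X)$*

$$IMSE(\hat f_n,f)\le(1+\eta)\sigma^2\frac Nn+\big(2\eta\|f\|_\infty+(2+\eta)d_N(f)\big)^2+d_N(f)^2 .$$

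**Proof.** Take a unit vector $(b_k)$ parallel to $(\Lambda_n(fv_k))_{k\le N}$ and put $p=\sum_k b_kv_k$. Then $\|p\|_2=1$ and

$$\sum_{k=1}^N\big(\Lambda_n(fv_k)\big)^2=\big(\Lambda_n(fp)\big)^2 .$$

Let $g\in\Gamma_N$ attain $d_N(f)$. Since $d_N(f)\le\|f\|_\infty$, we have $\|g\|_\infty\le2\|f\|_\infty$. Hence

$$|\Lambda_n(fp)|\le|\Lambda_n(gp)|+d_N(f)\big(Q_n|p|+\|p\|_1\big)\le2\eta\|f\|_\infty+(2+\eta)d_N(f).$$

Insert this into (2), together with the bound on $Q_nK_N$ and $R(N,f)\le\|f-g\|_2^2\le d_N(f)^2$. •

In the applications we shall have, with $N=N(n)$,

$$N=O(n^{1-\beta})\quad\text{for some }\beta>0,\tag{4}$$

$$\eta=\eta_n=O(Nn^{\tau-1})\quad\text{for every }\tau>0.\tag{5}$$

Note that (3) implies (4). Taking $\tau=\beta/2$ gives $\eta_n^2=O(N/n)=O(1)$, which proves

**Corollary 2** *Let (4) hold, and let (QF) hold for every $n$ with $\eta_n$ as in (5). Then there is a constant $C$ such that for all $n$ and all $f\in C(X)$*

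$$IMSE(\hat f_n,f)\le C\Big(\big(\sigma^2+\|f\|_\infty^2\big)\frac Nn+d_N(f)^2\Big).$$

## 5 Designs generated by algebraic numbers

Let $\theta=(\theta^{(1)},\ldots,\theta^{(d)})$ have real algebraic components such that $1,\theta^{(1)},\ldots,\theta^{(d)}$ are linearly independent over the rationals. The design is

$$x_i=\{\{i\theta\}\},\qquad i=1,2,\ldots,\tag{6}$$

where $\{\{\cdot\}\}$ takes the fractional part of each component. We write $\langle t\rangle$ for the distance from $t$ to the nearest integer and $|m|$ for the maximum norm of $m\in Z^d$. The following classical results are used.

**(S)** *Schmidt's theorem* [11], which for $d=1$ is Roth's theorem. For every $\tau>0$ there is $c(\theta,\tau)>0$ such that $\langle m\cdot\theta\rangle\ge c(\theta,\tau)|m|^{-d-\tau}$ for all $m\in Z^d\setminus\{0\}$.

**(D)** *Its consequence for $d=1$* ([4], Chapter 2, Theorems 3.2 and 5.1). The discrepancy $D_n^\star=\sup_{0\le t\le1}|\Lambda_n1_{[0,t)}|$ of (6) is $O(n^{\tau-1})$ for every $\tau>0$. For every $h$ of finite total variation $V(h)$, Koksma's inequality $|\Lambda_nh|\le D_n^\star V(h)$ holds.

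**(J)** *Jackson's theorem* ([15], Chapter V). The bound $d_N(f)\le C(\mu,d)LN^{-\mu/d}$ holds in each of two cases:

a) $d=1$, $f\in W^\mu(L)$, and $\Gamma_N$ consists of the polynomials of degree less than $N$;

b) $f\in\widetilde W^\mu(L)$, $N=(2M+1)^d$, and $\Gamma_N$ consists of the trigonometric polynomials of degree at most $M$ in each variable.

In view of (J) and Corollary 2, it remains to verify (QF) and (5), assuming (4).

### 5.1 Estimation by Legendre polynomials

Let $d=1$ and $v_{k+1}=\sqrt{2k+1}\,P_k$, where $P_k$ is the Legendre polynomial on $[0,1]$ with $P_k(1)=1$ and $P_k(0)=(-1)^k$. With $P_{-1}=0$ we have the standard identities ([14], Chapter IV)

$$-\big(x(1-x)P_k'\big)'=k(k+1)P_k,\qquad2(2k+1)P_k=P_{k+1}'-P_{k-1}'.\tag{7}$$

The next lemma is of a classical kind; its second part is a Markov–Nikolskii inequality (cf. [3]). We derive it directly from (7).

**Lemma 1** *We have $V(K_N)\le2N^2$. If $\ell\ge2$ is an integer and $u$ is a polynomial of degree less than $\ell$, then $V(u)\le4\ell\sqrt{\log\ell}\,\|u\|_2$.*

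**Proof.** By the first identity in (7), $P_kP_k'$ equals $k(k+1)$ at $1$ and $-k(k+1)$ at $0$. As $P_k$ is orthogonal to $P_k''$, integration by parts gives $\|P_k'\|_2^2=2k(k+1)$. By the second identity $K_N'$ telescopes:

$$K_N'=\sum_{k<N}(P_{k+1}'-P_{k-1}')P_k'=P_N'P_{N-1}'.$$

Thus $V(K_N)\le\|P_N'\|_2\|P_{N-1}'\|_2\le2N^2$.

Now let $u=\sum_{k<\ell}b_kv_{k+1}$ with $\sum_k b_k^2=1$. The first identity in (7) and the Cauchy–Schwarz inequality give, respectively,

$$\int_0^1x(1-x)u'^2dx=\sum_{k<\ell}k(k+1)b_k^2\le\ell^2,\qquad\int_0^1u'^2dx\le\sum_{k<\ell}2k(k+1)(2k+1)=\ell^4-\ell^2 .$$

Hence, with $w(x)=x(1-x)+\ell^{-2}$,

$$V(u)^2\le\int_0^1wu'^2dx\int_0^1\frac{dx}w\le2\ell^2\cdot2\int_0^{1/2}\frac{dx}{x/2+\ell^{-2}}=8\ell^2\log\Big(1+\frac{\ell^2}4\Big)\le16\ell^2\log\ell .\quad\bullet$$

Put $\eta_n=8N\sqrt{\log(2N)}\,D_n^\star$, which satisfies (5) by (D). Let $g,p$ be as in (QF). Koksma's inequality, the lemma with $\ell=2N$, and $V(|p|)\le V(p)$ give

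$$Q_nK_N\le N+2N^2D_n^\star\le(1+\eta_n)N,$$

$$Q_n|p|\le\|p\|_1+D_n^\star V(p)\le1+\eta_n,$$

$$|\Lambda_n(gp)|\le\eta_n\|gp\|_2\le\eta_n\|g\|_\infty .$$

This is (QF), and we obtain:

**Corollary 3** *Let $d=1$, let the design (6) be generated by a real algebraic irrational number, and let $\hat f_n$ be based on the Legendre polynomials. If $\mu>0$ and (3) holds, then $IMSE(\hat f_n,f)=O(n^{-2\mu/(2\mu+1)})$, uniformly in $f\in W^\mu(L)$.*

Corollary 3 of [8] is the case $0<\mu\le1$.

### 5.2 Estimation by the multivariate trigonometric system

The basis consists of $1$ and the functions $\sqrt2\cos(2\pi m\cdot x)$ and $\sqrt2\sin(2\pi m\cdot x)$, with one $m$ from each pair $\pm m\ne0$, ordered by $|m|$. The estimator uses all frequencies $|m|\le M$. Then $N=(2M+1)^d$ and $K_N\equiv N$, so the first inequality of (QF) is trivial.

Let $e_m(x)=\exp(2\pi\mathrm i\,m\cdot x)$. For $m\ne0$, summing a geometric series gives

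$$|\Lambda_ne_m|=|Q_ne_m|\le\frac1{2n\langle m\cdot\theta\rangle}.$$

Let $\Delta$ be the minimum of $\langle m\cdot\theta\rangle$ over $0<|m|\le4M+2$. Reduce the numbers $m\cdot\theta$, $|m|\le2M$, modulo one to $(-\frac12,\frac12]$. There are at most $2^dN$ of them, they are at least $\Delta$ apart, and one of them is $0$. The $j$th one on either side of $0$ therefore has modulus at least $j\Delta$. (This spacing argument is familiar from discrepancy theory, see [4], Chapter 2.) Consequently

$$\sum_{0<|m|\le2M}|\Lambda_ne_m|\le2\sum_{j=1}^{2^dN}\frac1{2nj\Delta}\le\frac{1+\log(2^dN)}{n\Delta}=:\eta_n .$$

By (S) we have $1/\Delta=O(N^{1+\tau})$ for every $\tau>0$, so (5) holds.

The Fourier coefficients of a function $u$ are bounded by $\|u\|_1$, and $\Lambda_ne_0=0$. Thus

$$|\Lambda_nu|\le\eta_n\|u\|_1$$

for every trigonometric polynomial $u$ of degree at most $2M$ in each variable. The choice $u=p^2$ gives $(Q_n|p|)^2\le Q_n(p^2)\le1+\eta_n$. The choice $u=gp$ gives $|\Lambda_n(gp)|\le\eta_n\|g\|_\infty$. This is (QF), and we obtain:

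**Corollary 4** *Let the design (6) be generated by real algebraic numbers which, together with 1, are linearly independent over the rationals. Let $\hat f_n$ be based on the trigonometric system, with $N=(2M+1)^d$ satisfying (3) for some $\mu>0$. Then $IMSE(\hat f_n,f)=O(n^{-2\mu/(2\mu+d)})$, uniformly in $f\in\widetilde W^\mu(L)$.*

This contains Corollary 4 of [8], where $\mu\ge2$ is an integer and the periodic response has mixed derivatives up to order $\mu$ in each variable.

**Remark 2** *Smoothness is not needed for consistency on these designs. If $N(n)\to\infty$ and (4) holds, then Corollary 2 and the Weierstrass theorem give $IMSE(\hat f_n,f)\to0$ for every continuous $f$ in Section 5.1 and for every continuous periodic $f$ in Section 5.2.*

## 6 The role of the assumptions

### 6.1 Why is (EQ) not enough?

In [8] Corollaries 3 and 4 are deduced from Theorem 1. The integration error bounds quoted there apply to each $fv_k$ separately, while (EQ) demands one constant for all $k$. The following statement, which covers every design (6), shows that this step cannot be repaired. Its proof is the averaging argument of Wiener's lemma on the atoms of a measure.

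**Proposition 1** *Let $(x_i)$ be an equidistributed sequence of distinct points in $(0,1)^d$. Let $(v_k)$ be the trigonometric system or, for $d=1$, the Legendre system. If $f\in C(X)$ and (EQ) holds for a set containing all $fv_k$, then $f=0$.*

**Proof.** Fix $n$. Since $a_k\to0$, (EQ) implies that the upper limit, as $N\to\infty$, of

$$\frac1N\sum_{k=1}^N\big(Q_n(fv_k)\big)^2=\frac1{n^2}\sum_{i,j=1}^nf(x_i)f(x_j)\Big[\frac1N\sum_{k=1}^Nv_k(x_i)v_k(x_j)\Big]$$

is at most $c^2n^{-1-2\delta}$.

For the trigonometric system and $N=(2M+1)^d$ the bracket is $N^{-1}\sum_{|m|\le M}e_m(x_i-x_j)$. It equals $1$ for $i=j$ and tends to $0$ otherwise.

For the Legendre system write $x_i=(1+\cos t_i)/2$ with $0<t_i<\pi$. Laplace's formula ([14], Theorem 8.21.2) gives

$$v_{k+1}(x_i)=2(\pi\sin t_i)^{-1/2}\cos\big((k+\tfrac12)t_i-\tfrac\pi4\big)+o(1),\qquad k\to\infty .$$

So the bracket tends to $2/(\pi\sin t_i)\ge\frac12$ for $i=j$ and to $0$ otherwise.

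In both cases $Q_n(f^2)\le2c^2n^{-2\delta}$. Letting $n\to\infty$ gives $\int_Xf^2dx=0$. •

### 6.2 Can the Diophantine input be avoided?

Corollary 4 itself implies a bound of the type (S). Take $f=1$, $\mu=2$ and $M=\lceil n^{1/(d+4)}\rceil$. By (2), $IMSE(\hat f_n,f)\ge|Q_ne_m|^2$ for $0<|m|\le M$. If $\langle m\cdot\theta\rangle\le1/(6n)$, then the real part of $Q_ne_m$ is at least $\frac12$. Since the error tends to zero, the choice $n=|m|^{d+4}$ shows that

$$\langle m\cdot\theta\rangle>\tfrac16|m|^{-d-4}\quad\text{for all sufficiently large }|m|.$$

Any proof for all algebraic generators must therefore supply a Diophantine exponent which does not depend on their degree. Conversely, we used algebraicity only through (S), so Corollaries 3 and 4 hold for every real generator satisfying the inequality in (S).
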